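\documentclass[a4paper,10pt]{article}
\usepackage[textwidth=16cm]{geometry}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\bx}{\bar{x}}
\newcommand{\bG}{\bar{G}}
\newcommand{\ff}{f_{\mathrm{best}}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\sn}[1]{|#1|_\pi}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Convergence Proof for Randomized Block Proximal Methods\\ in Distributed Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained convergence proof for the Distributed Block Proximal Method of Farina and Notarstefano. Consensus and optimality both follow from one identity, in which each block is weighted by the inverse of its update probability. No result on products of random matrices is needed, and the constants are explicit. When the agents share a stepsize sequence, we recover the three original theorems in full: the general cost bound, the sublinear rate for constant stepsizes, and exact convergence for diminishing stepsizes. The original statements also allow unequal stepsizes, and a two-agent example shows that they are false in that generality. For unequal stepsizes we prove them with one additional term, which the same example shows to be asymptotically exact.
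\end{abstract}

\section{Introduction}
When a network of agents optimizes over a very large decision variable, a whole solution estimate may not fit in one message. Farina and Notarstefano~\cite{FN} addressed this difficulty for the problem
\begin{equation}\label{pb}
  \operatorname*{minimize}_{x\in X}\quad \sum_{i=1}^N \E[h_i(x;\xi_i)],
\end{equation}
in which the convex, possibly nonsmooth function $h_i$ is known only to agent $i$. In their Distributed Block Proximal Method, agents wake up at random, and each awake agent updates and transmits one random block of its estimate. Their main result bounds the expected cost error \cite[Theorem~1]{FN} and is specialized to constant and diminishing stepsizes \cite[Theorems~2 and~3]{FN}. The obstacle in proving it is that block updates do not preserve the average of the estimates. Three groups of earlier works bear on the proof given here.

\emph{Analyses of the method}: The proof in~\cite{FN}, the only one we know of, expands the iterates in products of random row-stochastic matrices. It controls these products with a theorem of Liu, Lu and Chen~\cite{LLC}, and then estimates the resulting convolution sums separately for each stepsize rule. The later study of strongly convex costs~\cite{FN2} reuses the same consensus estimates.

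\emph{Block coordinate algorithms}: Inverse-probability weights are a standard tool for random block updates. Our Lemma~\ref{lem:sample} is the identity behind the analyses of Iutzeler et al.~\cite{IBCH} and of Combettes and Pesquet~\cite{CP}. Dang and Lan~\cite{DL} used such weights with Bregman divergences, and so does the optimality part of~\cite{FN}.

\emph{Distributed algorithms}: The decrease of the variance under doubly stochastic averaging is classical; see, e.g.,~\cite{NOOT}. For random averaging, Touri and Nedi\'c~\cite{TN} used the variance weighted by a left eigenvector of the expected matrix, and our measure of disagreement is of this type. It is also known that agent-dependent stepsizes reweight the local costs in distributed gradient methods; see Chen and Sayed~\cite{CS}.

\vspace{1ex}
Our simplification comes from observing that the weights used in~\cite{FN} for optimality also settle consensus. The standard deviation of the estimates, computed with these weights, contracts in expectation at every averaging step. This gives a scalar recursion (Lemma~\ref{lem:cons}), which telescopes for both stepsize rules at once. It takes the place of the theorem of~\cite{LLC} and of Lemmas~2, 3 and 7--12 of~\cite{FN}. For optimality we keep the Lyapunov function and the strategy of~\cite{FN}, and the same identity reduces the computation to a few lines. Every lemma we use is proved below.

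One part of the original statements cannot be recovered, because it is incorrect: Theorems~1--3 of~\cite{FN} can fail when the agents use different stepsizes. We prove them for local stepsizes with an additional term $\Delta^t$, which vanishes when the stepsizes are common. Directed graphs, unbounded constraint sets, general Bregman divergences, stochastic subgradients and nonuniform local probabilities are all retained.

\vspace{1ex}
Section~\ref{sec:setup} contains the assumptions and two elementary inequalities. Sections~\ref{sec:alg} and~\ref{sec:special} recall the method and some of its instances. The convergence proof is in Section~\ref{sec:analysis}, the counterexample is in Section~\ref{sec:example}, and Section~\ref{sec:concl} concludes.

\section{Set-up and preliminaries}\label{sec:setup}
\subsection{Notation and definitions}
Vectors $x\in\R^n$ are split into blocks $x_\ell\in\R^{n_\ell}$, $\ell=1,\dots,B$, and $\|\cdot\|$ is the Euclidean norm. The indices $i,j$ range over the $N$ agents. A bold letter denotes a stack $\x=(x_1,\dots,x_N)$ of one vector per agent, with blocks $x_{i,\ell}$ and average $\bx=\frac1N\sum_i x_i$. The superscripts $t$ and $\tau$ count iterations, while $(c)^t$ is a power.

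\subsection{Distributed stochastic optimization set-up}
Write $f_i(x)=\E[h_i(x;\xi_i)]$ and $f=\sum_i f_i$, and let $x^\star$ solve~\eqref{pb}. We work in the setting of~\cite{FN}.

\begin{assumption}[Problem structure]\label{as:problem}
We have $X=X_1\times\dots\times X_B$ with each $X_\ell$ closed and convex. Each $h_i(\cdot\,;\xi_i)$ is convex, with subgradients $g_i(x;\xi_i)$ that satisfy, for all $x$,
\[
 \E[g_i(x;\xi_i)]\in\partial f_i(x),\qquad \E[\|g_i(x;\xi_i)\|]\le G_i,\qquad \E[\|g_i(x;\xi_i)\|^2]\le\bG_i .
\]
\end{assumption}
Thus $f_i$ has a subgradient of norm at most $G_i$ at every point, so it is $G_i$-Lipschitz. Put $G=\sum_iG_i$ and $\bG=\sum_i\bG_i$.

\begin{assumption}[Communication structure]\label{as:graph}
The weight matrix $W=(w_{ij})$ is doubly stochastic with positive diagonal, and its directed graph is strongly connected.
\end{assumption}

Each block has a continuously differentiable, $\sigma_\ell$-strongly convex function $\omega_\ell:X_\ell\to\R$, with divergence $\nu_\ell(a,b)=\omega_\ell(b)-\omega_\ell(a)-\langle\nabla\omega_\ell(a),b-a\rangle$.

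\begin{assumption}[Separate convexity]\label{as:sep}
For all $\ell$, all $a_1,\dots,a_N,b\in X_\ell$ and all convex weights $\theta_j$, we have $\nu_\ell(\sum_j\theta_ja_j,b)\le\sum_j\theta_j\nu_\ell(a_j,b)$.
\end{assumption}

Let $\omega(x)=\sum_\ell\omega_\ell(x_\ell)$, $\nu(a,b)=\sum_\ell\nu_\ell(a_\ell,b_\ell)$ and $\sigma=\min_\ell\sigma_\ell$, so that $\nu(a,b)\ge\frac\sigma2\|a-b\|^2$. For $y\in X$, $g\in\R^n$ and $\alpha>0$, set
\[
 \prox(y,g,\alpha)=\arg\min_{u\in X}\{\alpha\langle g,u\rangle+\nu(y,u)\}.
\]
This minimization splits over the blocks, so any block of the result can be computed on its own.

\subsection{Preliminary results}
We need one standard fact about proximal steps (cf.~\cite{NJLS}) and one about averaging (cf.~\cite{NOOT}).

\begin{lemma}\label{lem:prox}
Let $z=\prox(y,g,\alpha)$. Then $\|z-y\|\le\alpha\|g\|/\sigma$ and, for all $u\in X$,
\[
 \nu(z,u)\le\nu(y,u)-\alpha\langle g,y-u\rangle+\frac{\alpha^2\|g\|^2}{2\sigma}.
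\]
\end{lemma}
\begin{proof}
The optimality condition for $z$ and the definition of $\nu$ give
\[
 \alpha\langle g,z-u\rangle\le\langle\nabla\omega(z)-\nabla\omega(y),u-z\rangle=\nu(y,u)-\nu(z,u)-\nu(y,z).
\]
Taking $u=y$ yields $\sigma\|z-y\|^2\le\alpha\|g\|\|z-y\|$, which is the first claim. For the second, add the inequality $\alpha\langle g,y-z\rangle\le\frac{\alpha^2\|g\|^2}{2\sigma}+\frac\sigma2\|y-z\|^2\le\frac{\alpha^2\|g\|^2}{2\sigma}+\nu(y,z)$.
\end{proof}

\begin{lemma}\label{lem:avg}
Under Assumption~\ref{as:graph} there is $\gamma\in(0,1]$, depending only on $W$, such that for every stack $\x$ and every $u\in\R^n$ the vectors $y_i=\sum_jw_{ij}x_j$ satisfy
\[
 \sum_i\|x_i-u\|^2-\sum_i\|y_i-u\|^2\ \ge\ \gamma\sum_i\|x_i-\bx\|^2 .
\]
\end{lemma}
\begin{proof}
Both sides are sums over coordinates, so we may take $n=1$. By double stochasticity, the left side equals the quadratic form $\sum_{i,j}w_{ij}(x_j-y_i)^2$, which is unchanged when $\bx$ is subtracted from every $x_j$. If the form vanishes, then $x_j=y_i=x_i$ whenever $w_{ij}>0$, so all the $x_i$ coincide by connectivity. The form is therefore positive definite on the subspace $\{\bx=0\}$.
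\end{proof}
For $N\ge2$ the form has matrix $I-W^\top W$, and one can take $\gamma$ to be its second smallest eigenvalue.

\section{Distributed Block Proximal Method}\label{sec:alg}
At iteration $t$, agent $i$ is awake with probability $p_{i,on}>0$ and, independently, selects one block, with probability $p_{i,\ell}>0$ for block $\ell$. Let $\chi_{i,\ell}^t\in\{0,1\}$ indicate that the agent is awake and selects $\ell$. This event has probability $\pi_{i,\ell}=p_{i,on}\,p_{i,\ell}$. Given deterministic stepsizes $\alpha_i^t>0$, the method of~\cite{FN} is
\begin{gather}
 y_i^t=\sum_jw_{ij}x_j^t,\qquad g_i^t=g_i(y_i^t;\xi_i^t),\qquad z_i^t=\prox(y_i^t,g_i^t,\alpha_i^t),\label{eq:full}\\
 \x^{t+1}=T^t(\z^t),\qquad\text{where}\quad [T^t(\bm v)]_{i,\ell}=
 \begin{cases}v_{i,\ell},&\text{if }\chi_{i,\ell}^t=1,\\ x_{i,\ell}^t,&\text{otherwise.}\end{cases}\label{eq:mask}
\end{gather}
An awake agent computes and broadcasts only the selected block of $z_i^t$, which is enough for its neighbors to know $x_i^{t+1}$. For the analysis we define the sample $\xi_i^t$ and the whole vector $z_i^t$ for every agent, awake or not. Let $\FF^t$ be generated by $\x^0$ and all draws made before iteration $t$, and write $\E_t=\E[\,\cdot\mid\FF^t]$.

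\begin{assumption}[Random variables]\label{as:random}
For each $i$ and $t$, the selection $(\chi_{i,\ell}^t)_\ell$, the sample $\xi_i^t\sim\xi_i$ and the history $\FF^t$ are independent. The initial estimates $x_i^0\in X$ are bounded random vectors with $\sum_i\E[\|x_i^0\|]\le C$.
\end{assumption}
Bounded initialization is prescribed in \cite[Section~3]{FN}, and we use it only to make the initial Lyapunov value integrable. By induction and Lemma~\ref{lem:prox}, all iterates lie in $X$ and are integrable.

The next identity is our only use of the random selection. It says that the expected change of a weighted sum under a block update equals the change of the unweighted sum under the full update.

\begin{lemma}\label{lem:sample}
Let Assumption~\ref{as:random} hold. Let $\phi_\ell:X_\ell\to[0,\infty)$ be continuous functions, possibly depending on an $\FF^t$-measurable parameter, and put
\[
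 \phi(x)=\sum_\ell\phi_\ell(x_\ell),\qquad \Phi(\x)=\sum_{i,\ell}\pi_{i,\ell}^{-1}\phi_\ell(x_{i,\ell}).
\]
Then, for $\bm v=\y^t$ and for $\bm v=\z^t$,
\[
 \E_t[\Phi(T^t(\bm v))]=\Phi(\x^t)+\sum_i\big(\E_t[\phi(v_i)]-\phi(x_i^t)\big).
\]
\end{lemma}
\begin{proof}
We have $\Phi(T^t(\bm v))-\Phi(\x^t)=\sum_{i,\ell}(\chi_{i,\ell}^t/\pi_{i,\ell})\big(\phi_\ell(v_{i,\ell})-\phi_\ell(x_{i,\ell}^t)\big)$. Given $\FF^t$, the factor $\chi_{i,\ell}^t/\pi_{i,\ell}$ has mean one and is independent of $v_i$.
\end{proof}

\section{Special instances}\label{sec:special}
The subgradient, smooth and separable variants in \cite[Section~4]{FN} are all cases of \eqref{eq:full}--\eqref{eq:mask} and need no separate treatment. Two stepsize patterns matter for what follows.

\subsection{Common stepsizes}
We call the stepsizes \emph{common} if $\alpha_i^t$ does not depend on $i$. The probabilities $\pi_{i,\ell}$ remain arbitrary. Both experiments in~\cite{FN} use common stepsizes.

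\subsection{Proportional stepsizes}\label{sec:prop}
Suppose that $\alpha_i^t=c_i\beta^t$ with $c_i>0$, as is the case for any constant local stepsizes. The point $\prox(y,g,\alpha)$ depends on $g$ and $\alpha$ only through $\alpha g$. The iterates are therefore those of the method with common stepsize $\beta^t$ and costs $c_ih_i$. Hence the results below for common stepsizes apply to the weighted cost $\sum_ic_if_i$, whenever it has a minimizer on $X$.

\section{Algorithm analysis}\label{sec:analysis}
We apply Lemma~\ref{lem:sample} twice: to squared distances for consensus, and to Bregman divergences for optimality. Throughout,
\[
 a_m^t=\min_i\alpha_i^t,\qquad a_M^t=\max_i\alpha_i^t,\qquad A^t=\sum_{\tau=0}^ta_m^\tau,\qquad
 \pi_m=\min_{i,\ell}\pi_{i,\ell},\qquad \kappa=\frac{4}{\gamma\,\pi_m^{3/2}} .
\]

\subsection{Dynamic consensus}
We measure disagreement by
\begin{equation}\label{eq:sn}
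 \sn{\x}=\min_{u\in\R^n}\Big(\sum_{i,\ell}\pi_{i,\ell}^{-1}\|x_{i,\ell}-u_\ell\|^2\Big)^{1/2}.
\end{equation}
This is the distance to a subspace in a weighted Euclidean norm, so it is a seminorm. The choices $u=\bx$ and $u=0$ give
\begin{equation}\label{eq:upper}
 \pi_m\sn{\x}^2\le\sum_i\|x_i-\bx\|^2,\qquad \sqrt{\pi_m}\,\sn{\x}\le\sum_i\|x_i\|.
\end{equation}
All the weights are at least one, so every $x_i$ lies within distance $\sn{\x}$ of the minimizing $u$. Hence
\begin{equation}\label{eq:diam}
 \|v-v'\|\le2\sn{\x}\qquad\text{for all $v,v'$ in the convex hull of $x_1,\dots,x_N$.}
\end{equation}

\begin{lemma}\label{lem:cons}
Under Assumptions~\ref{as:problem}, \ref{as:graph} and~\ref{as:random}, the numbers $D^t=\E[\sn{\x^t}]$ satisfy
\[
 D^0\le\frac{C}{\sqrt{\pi_m}},\qquad D^{t+1}\le\Big(1-\frac{\gamma\pi_m}{2}\Big)D^t+\frac{G\,a_M^t}{\sigma\sqrt{\pi_m}} .
\]
\end{lemma}
\begin{proof}
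The bound on $D^0$ follows from~\eqref{eq:upper}. Let $\tilde\x=T^t(\y^t)$ be the outcome of the iteration without the proximal step. Let $u$ attain the minimum in~\eqref{eq:sn} for $\x^t$. Its blocks are weighted means of those of $\x^t$, so it is $\FF^t$-measurable. Applying in turn Lemma~\ref{lem:sample} with $\phi_\ell=\|\cdot-u_\ell\|^2$, Lemma~\ref{lem:avg} and~\eqref{eq:upper}, we get
\begin{align*}
 \E_t[\sn{\tilde\x}^2]&\le\sn{\x^t}^2+\sum_i\big(\|y_i^t-u\|^2-\|x_i^t-u\|^2\big)\\
 &\le\sn{\x^t}^2-\gamma\sum_i\|x_i^t-\bx^t\|^2\ \le\ (1-\gamma\pi_m)\sn{\x^t}^2 .
\end{align*}
By Jensen's inequality, $\E_t[\sn{\tilde\x}]\le(1-\gamma\pi_m/2)\sn{\x^t}$. Next, $x_i^{t+1}-\tilde x_i$ is the vector $z_i^t-y_i^t$ with some blocks set to zero. So the triangle inequality, \eqref{eq:upper} and Lemma~\ref{lem:prox} give
\[
 \sn{\x^{t+1}}\le\sn{\tilde\x}+\frac{a_M^t}{\sigma\sqrt{\pi_m}}\sum_i\|g_i^t\| .
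\]
Taking expectations proves the recursion.
\end{proof}
Together with~\eqref{eq:diam}, the recursion gives $\limsup_t\E[\|x_i^t-\bx^t\|]\le(\kappa G/\sigma)\limsup_ta_M^t$. Thus consensus is approximate for constant stepsizes and exact for vanishing ones.

\subsection{Optimality}
As in~\cite{FN}, define
\[
 V^t=\sum_{i,\ell}\pi_{i,\ell}^{-1}\nu_\ell(x_{i,\ell}^t,x_\ell^\star),\qquad \ff(v^t)=\min_{\tau\le t}\E[f(v^\tau)].
\]
The effect of unequal stepsizes is recorded by
\[
 \Delta^t=\frac1{A^t}\sum_{\tau=0}^t\sum_j(\alpha_j^\tau-a_m^\tau)\big(f_j(x^\star)-\E[f_j(y_j^\tau)]\big),
\]
which is \emph{zero for common stepsizes}. To bound it in general, let $\Gamma=\sum_j\big(f_j(x^\star)-\inf_Xf_j\big)$, a measure of heterogeneity familiar from federated learning~\cite{LHYWZ}. It is finite if, for instance, $X$ is bounded or the costs are nonnegative. Whenever it is finite, $y_j^\tau\in X$ gives
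\begin{equation}\label{eq:Gamma}
 \Delta^t\le\frac{\Gamma}{A^t}\sum_{\tau=0}^t(a_M^\tau-a_m^\tau).
\end{equation}

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:problem}--\ref{as:random} hold, and let $\{v^\tau\}$ be either $\{\bx^\tau\}$ or one of the sequences $\{x_i^\tau\}$. For all $t\ge0$,
\begin{equation}\label{eq:main}
 \ff(v^t)-f(x^\star)\le\frac1{A^t}\Big(\E[V^0]+\frac{\bG}{2\sigma}\sum_{\tau=0}^t(a_M^\tau)^2+H^t\Big)+\Delta^t,
\end{equation}
where $H^t=\sum_{\tau=0}^ta_m^\tau\sum_jG_j\E[\|y_j^\tau-v^\tau\|]$. If the stepsizes are nonincreasing in time, then
\begin{equation}\label{eq:H}
 H^t\le\kappa G\Big(a_m^0C+\frac G\sigma\sum_{\tau=0}^ta_m^\tau a_M^\tau\Big).
\end{equation}
\end{theorem}
\begin{proof}
Since $\E_\tau[g_j^\tau]\in\partial f_j(y_j^\tau)$, Lemma~\ref{lem:prox} gives
\[
 \E_\tau[\nu(z_j^\tau,x^\star)]\le\nu(y_j^\tau,x^\star)-\alpha_j^\tau\big(f_j(y_j^\tau)-f_j(x^\star)\big)+\frac{\bG_j}{2\sigma}(a_M^\tau)^2 .
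\]
Assumptions~\ref{as:graph} and~\ref{as:sep} give $\sum_j\nu(y_j^\tau,x^\star)\le\sum_j\nu(x_j^\tau,x^\star)$. Therefore Lemma~\ref{lem:sample}, with $\phi_\ell=\nu_\ell(\cdot,x_\ell^\star)$, yields
\begin{equation}\label{eq:descent}
 \E[V^{\tau+1}]\le\E[V^\tau]-\sum_j\alpha_j^\tau\big(\E[f_j(y_j^\tau)]-f_j(x^\star)\big)+\frac{\bG}{2\sigma}(a_M^\tau)^2 .
\end{equation}
In particular every $\E[V^\tau]$ is finite. Sum~\eqref{eq:descent} over $\tau$, use $V^{t+1}\ge0$, and write $\alpha_j^\tau=a_m^\tau+(\alpha_j^\tau-a_m^\tau)$. This gives
\[
 \sum_{\tau=0}^ta_m^\tau\Big(\sum_j\E[f_j(y_j^\tau)]-f(x^\star)\Big)\le\E[V^0]+\frac{\bG}{2\sigma}\sum_{\tau=0}^t(a_M^\tau)^2+A^t\Delta^t .
\]
Since $f_j(y_j^\tau)\ge f_j(v^\tau)-G_j\|y_j^\tau-v^\tau\|$, the left side is at least $A^t(\ff(v^t)-f(x^\star))-H^t$. This proves~\eqref{eq:main}.

By~\eqref{eq:diam}, $H^t\le2G\sum_{\tau=0}^ta_m^\tau D^\tau$. If $a_m^{\tau+1}\le a_m^\tau$, then Lemma~\ref{lem:cons} gives
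\[
 \frac{\gamma\pi_m}{2}\,a_m^\tau D^\tau\le a_m^\tau D^\tau-a_m^{\tau+1}D^{\tau+1}+\frac{G\,a_m^\tau a_M^\tau}{\sigma\sqrt{\pi_m}} .
\]
Summing over $\tau$ and using $D^0\le C/\sqrt{\pi_m}$ proves~\eqref{eq:H}.
\end{proof}

Inserting $\|y_j^\tau-v^\tau\|\le\|y_j^\tau-x_j^\tau\|+\|x_j^\tau-\bx^\tau\|+\|\bx^\tau-v^\tau\|$ in~\eqref{eq:main} gives exactly Theorem~1 and Corollary~1 of~\cite{FN}, with $\Delta^t$ added.

\begin{remark}
The last displayed inequality in the proof of \cite[Theorem~1]{FN} replaces each $\alpha_j^\tau$ by $a_m^\tau$, which amounts to asserting that $\Delta^t\le0$. This can fail, because the individual differences $f_j(y_j^\tau)-f_j(x^\star)$ can be negative. Whenever that step is valid, \eqref{eq:main} implies the original bound unchanged.
\end{remark}

\subsubsection{Constant stepsizes}
\begin{theorem}\label{th:const}
Let Assumptions~\ref{as:problem}--\ref{as:random} hold and let $\alpha_i^t=\alpha_i$ for all $t$. Then, for every agent $i$ and all $t\ge0$,
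\begin{equation}\label{eq:const}
 \ff(x_i^t)-f(x^\star)\le\frac{\E[V^0]/a_m+\kappa GC}{t+1}+\frac{\kappa G^2a_M}{\sigma}+\frac{a_M^2\bG}{2\sigma a_m}+\Delta^t .
\end{equation}
Here $\Delta^t=0$ for common stepsizes, and $\Delta^t\le(a_M/a_m-1)\Gamma$ if $\Gamma<\infty$.
\end{theorem}
\begin{proof}
Substitute $A^t=(t+1)a_m$ in \eqref{eq:Gamma}--\eqref{eq:H}.
\end{proof}

\begin{remark}\label{rem:const}
The bound~\eqref{eq:const} implies the particular form $(Q+(\mu_M)^tR)/(t+1)+S$ stated in \cite[Theorem~2]{FN}, again with $\Delta^t$ added. That form involves unspecified constants $M>0$ and $\mu_M\in(0,1)$. With $s=(1-(\mu_M)^t)/(1-\mu_M)$, it expands to
\begin{equation}\label{eq:theirs}
 \frac{\E[V^0]/a_m+4GC(1+MBs)}{t+1}+\frac{4MBG^2a_M}{\sigma}\cdot\frac{2-\mu_M-s/(t+1)}{1-\mu_M}+\frac{a_M^2\bG}{2\sigma a_m}.
\end{equation}
Take $M=\kappa/(4B)$ and $\mu_M=1-\gamma\pi_m/2$. For $t\ge1$ we have $1\le s\le t$, so each of these three terms is at least its counterpart in~\eqref{eq:const}. For $t=0$, use~\eqref{eq:main} and $H^0\le a_mGC$, which follows from $\|y_j^0-x_i^0\|\le\sum_k\|x_k^0\|$.
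\end{remark}

\subsubsection{Diminishing stepsizes}
\begin{theorem}\label{th:dim}
Let Assumptions~\ref{as:problem}--\ref{as:random} hold. Suppose that the stepsizes are nonincreasing, with $\sum_ta_m^t=\infty$ and $\sum_t(a_M^t)^2<\infty$. Then, for every agent $i$,
\[
 0\le\lim_{t\to\infty}\ff(x_i^t)-f(x^\star)\le\liminf_{t\to\infty}\Delta^t .
\]
In particular, $\ff(x_i^t)\to f(x^\star)$ for common stepsizes. The same holds if $\Gamma=0$, and also if $\Gamma<\infty$ and $a_M^t/a_m^t\to1$.
\end{theorem}
\begin{proof}
The sequence $\ff(x_i^t)$ is nonincreasing and bounded below by $f(x^\star)$. By~\eqref{eq:H}, the expression in parentheses in~\eqref{eq:main} stays bounded, while $A^t\to\infty$. In the last two cases the right side of~\eqref{eq:Gamma} tends to zero.
\end{proof}
The stepsize conditions here are the ones used in the proof of \cite[Theorem~3]{FN}. They are equivalent to \cite[Assumption~5]{FN} whenever $a_M^t/a_m^t$ is bounded, and so in particular for common stepsizes.

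\section{Numerical example}\label{sec:example}
The following instance can be solved by hand, and it shows that $\Delta^t$ cannot be dropped. Take two agents that are always awake, and let
\[
 n=B=1,\qquad X=[0,1],\qquad \omega(x)=\tfrac12x^2,\qquad w_{ij}=\tfrac12,\qquad h_1(x)=-x,\qquad h_2(x)=2x.
\]
Then $f(x)=x$, $x^\star=0$ and $\Gamma=1$. Start from $x_1^0=x_2^0=c\in(0,1)$, and use the stepsizes $\alpha_1^t=2\beta^t$ and $\alpha_2^t=\beta^t$, where $0<2\beta^t\le\min\{c,1-c\}$. Assumptions~\ref{as:problem}--\ref{as:random} hold. The two gradient steps cancel on averaging, so by induction
\[
 y_1^t=y_2^t=\bx^t=c,\qquad x_1^{t+1}=c+2\beta^t,\qquad x_2^{t+1}=c-2\beta^t .
\]
Consequently, for every $t$,
\begin{equation}\label{eq:example}
 \ff(\bx^t)-f(x^\star)=\ff(x_1^t)-f(x^\star)=c=\Delta^t .
\end{equation}

\subsection{Constant stepsizes}
Let $\beta^t=\varepsilon$. The constants $M$ and $\mu_M$ constructed in~\cite{FN} do not depend on the stepsizes, so the limit of~\eqref{eq:theirs} as $t\to\infty$ is $O(\varepsilon)$. For small $\varepsilon$ this limit is less than $c$, and \cite[Theorem~2]{FN} fails by~\eqref{eq:example}. Allowing $M$ to depend on the stepsizes would make that theorem true but vacuous, since for large $M$ the middle term of~\eqref{eq:theirs} alone exceeds the initial error.

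\subsection{Diminishing stepsizes}
Let $\beta^t=\varepsilon/(t+1)$, which satisfies \cite[Assumption~5]{FN}. Then~\eqref{eq:example} contradicts \cite[Theorem~3]{FN}. Moreover, $|y_j^t-x_j^t|=|x_j^t-\bx^t|=2\varepsilon/t$ for $t\ge1$. The bound in \cite[Theorem~1]{FN} therefore tends to zero, so that theorem fails as well.

In contrast, the right side of~\eqref{eq:main} tends to $c$, which is the true error. Since $c$ can be arbitrarily close to $\Gamma=1$, the constant in~\eqref{eq:Gamma} cannot be improved either.

\section{Conclusions}\label{sec:concl}
The convergence of the Distributed Block Proximal Method follows from two telescoping inequalities, Lemma~\ref{lem:cons} and~\eqref{eq:descent}, and both come from the same sampling identity. For common stepsizes they give the theorems of~\cite{FN} with explicit constants. Agents may choose their wake-up and block probabilities freely. Unequal stepsizes, however, reweight the local costs, and the term $\Delta^t$ accounts for the resulting error.

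\end{document}
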